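# Differential Flatness of Rotorcraft Dynamics Subject to Small Body Forces and to Rotor Drag Acting off the Center of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study which lateral forces leave an underactuated rotorcraft differentially flat. We first prove that every rigid body with one body-fixed thrust, three torque inputs, any linear coupling from torque to force, and any linear drag with constant coefficients is flat on an open dense set. This settles the generic flatness of the three-dimensional helicopter model with small body forces. The flat output consists of the orientation and one explicit determinant, and it is singular at hover. We then consider a quadrotor whose lumped rotor drag acts at a nonzero height above or below its center of mass. If this drag scales with any positive power of the thrust, we prove that there is no flat output of any order and no linearizing dynamic feedback, near any point. Finally, for equal lateral drag coefficients, any positive analytic thrust dependence, and optional quadratic fuselage drag, we obtain a complete criterion: the quadrotor is generically flat if and only if the height is zero or the drag is linear and independent of the thrust.

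## I. Introduction

### A. Motivation

Planning and feed-forward control for agile quadrotors rest largely on differential flatness. Faessler, Franchi, and Scaramuzza [1] showed that position and heading remain flat outputs under linear rotor drag with constant coefficients. They observed that their remaining tracking error correlates with the thrust, and proposed to include the thrust dependence of the drag next. This raises the question of how far the model can be refined before flatness is lost.

The answer depends on a further simplification in [1], where the drag force is driven by the velocity of the center of mass. The rotors move with the velocity of their hubs. If the rotor plane is at a height $h\neq0$ above the center of mass, then rolling and pitching produce a lateral force, and the orientation no longer follows algebraically from the position. Helicopters and tail-sitters have a similar difficulty, because their torque inputs produce lateral *small body forces*.

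We first show that, with constant linear drag, neither coupling destroys flatness on an open dense set, provided that the orientation is taken as part of the output (Theorem 1). We then show that for $h\ne0$ flatness is lost everywhere if the rotor drag tends to infinity with the thrust. For equal lateral drag coefficients, any nonconstant analytic thrust dependence or any quadratic fuselage drag has the same effect (Theorem 2). Thus the offset and a power-law thrust dependence each preserve generic flatness alone, but not together. Theorem 3 states the resulting classification.

### B. Related Work

Flatness was introduced in [2]. For quadrotors, it was shown without drag in [3] and with constant linear drag in [1]. The rotor forces, and the role of the vertical location of the center of mass, are modeled in [4], [5]. The drag is taken proportional to the square root of the thrust in [6], and proportional to the thrust in [7], [8].

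Small body forces were neglected in the control designs of [9] and [10]. In the plane, the center of oscillation is a flat output of the exact model [11], and [12] places this construction in a geometric framework. Franchi [13, footnote 2] explains why it does not extend directly to three dimensions, and states that he knows no flat output of the complete model with freely assigned heading. Theorem 1 provides one. In [14], position and heading are called flat outputs of vehicles with tilted propellers. However, the orientation is recovered there by integrating a differential equation, which flatness in the sense of [2] does not allow.

Our construction applies the canonical form for linear time-varying systems due to Silverman [15]. The device of prescribing some variables so that the remaining equations become linear is also known, see [16, Example 2.4]. Our contribution in this part is to recognize that it applies to rotorcraft and to prove the required nondegeneracy for all parameter values.

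The usual tool for disproving flatness is the ruled manifold criterion [17], [18]. Our model passes this test, even with the body rates as inputs, since it is affine in them at fixed thrust. For systems that pass it, the main difficulty is that the order of a flat output is not known in advance [16]. Like [16]–[18], we start from Hilbert's idea [19] of examining the highest derivative in a parameterization. We then use the sign of the drag and the transcendence of the tractrix to exclude all orders at once.

## II. Nomenclature

We write $p$, $v$ for the position and velocity of the center of mass, $R=[x_B\ y_B\ z_B]$ for the orientation, and $\omega$ for the body rates, with $\hat\omega x=\omega\times x$. Gravity is $-gz_W$, and $e_z=(0,0,1)^\top$. The heading $\psi$ is the azimuth of $x_B$. The state is $(p,v,R,\omega)$. The inputs are the mass-normalized thrust $c$ and the torque $\tau$. Smooth means $C^\infty$.

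A *point* is a value of the state, the inputs, and their derivatives. A *flat output near a point* is a smooth function $y\in\mathbb R^4$ of finitely many of these variables with two properties. First, the state and the inputs are smooth functions of $y$ and finitely many of its derivatives. Second, inserting any nearby smooth curve $y(t)$ into these functions gives a solution with that output. We call a model *flat* if it has a flat output near every point of an open dense set.

A *parameterization* is a smooth map

$$(t,Y_0,\dots,Y_N)\mapsto(p,v,R,\omega,c,\tau),\qquad Y_j\in\mathbb R^M,$$

on a nonempty open set, such that substituting $Y_j=y^{(j)}(t)$ yields a solution for every smooth curve $y$, and such that the map to the state is a submersion for fixed $t$. The integers $M$ and $N$ are arbitrary, and no invertibility is required.

A flat output near a single point gives a parameterization. So does a dynamic feedback that makes the extended system locally diffeomorphic to a controllable linear one, by taking $y$ from its Brunovský form.

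## III. Model

We consider the quadrotor model

$$\dot p=v, \tag{1}$$

$$\dot v=-gz_W+cz_B-f(c)\,RD\,(R^\top v+h\,\omega\times e_z)-k_p\|v\|v, \tag{2}$$

$$\dot R=R\hat\omega, \tag{3}$$

$$J\dot\omega=\tau-\omega\times J\omega-AR^\top v-B\omega . \tag{4}$$

Here $c>0$, $D=\operatorname{diag}(d_x,d_y,0)$ with $d_x,d_y>0$, $J$ is the inertia matrix, and $A$, $B$ are constant matrices. The *drag law* $f:(0,\infty)\to(0,\infty)$ is real analytic, and $k_p\ge0$ is the coefficient of quadratic fuselage drag.

The vector $R^\top v+h\,\omega\times e_z$ is the mean hub velocity of rotors placed symmetrically about the $z_B$ axis at height $h\in\mathbb R$. The drag is lumped, so differences between rotor speeds are not modeled. The input $c$ is the total axial rotor force and absorbs the axial velocity terms of [1]. Likewise, $\tau$ includes the gyroscopic torques of the propellers. With these conventions, the model of [1] is the case $f\equiv1$, $h=0$, $k_p=0$.

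We also consider the *linearly coupled rigid body*, in which (2) is replaced by

$$\dot v=-gz_W+R\,(bc+\Sigma\tau-DR^\top v-E\omega). \tag{5}$$

In (5), $b\in\mathbb R^3$ is nonzero and $\Sigma$, $D$, $E$ are arbitrary constant matrices. This class contains:

- the quadrotor (1)–(4) with constant $f$, $k_p=0$, and any $h$;
- the model with small body forces in [13, Eqs. (1), (2)], for which $b=e_z$ and $A=B=D=E=0$;
- every rigid body driven by four linearly independent body-fixed wrenches whose torques span $\mathbb R^3$, such as a quadrotor with tilted propellers. Here $b$ is the force of an input combination that produces no torque.

## IV. Differential Flatness

In this section, we show that the linearly coupled rigid body is flat. Let $\tilde D=D-\Sigma A$ and

$$\xi=\begin{bmatrix}R^\top p\\R^\top v\end{bmatrix},\quad F=\begin{bmatrix}-\hat\omega&I\\0&-\hat\omega-\tilde D\end{bmatrix},\quad b_0=\begin{bmatrix}0\\b\end{bmatrix},\quad b_{k+1}=Fb_k-\dot b_k .$$

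We define

$$\eta=\det[b_0\ \cdots\ b_4\ \ \xi],\qquad \Delta=\det[b_0\ \cdots\ b_4\ \ b_5]. \tag{6}$$

The function $\Delta$ is a polynomial in $\omega,\dots,\omega^{(4)}$. Through the dynamics, both $\eta$ and $\Delta$ are functions of the state, the inputs, and their derivatives.

**Theorem 1.** *For every $b\ne0$ and all $\Sigma,D,E,A,B$, the model (1), (3)–(5) is flat. The set $\Delta\neq0$ is open and dense, and $(R,\eta)$ is a flat output on it.*

Here $R$ stands for three local coordinates of the orientation, such as roll, pitch, and heading.

*Proof.* Solving (4) for $\tau$ and inserting the result into (5), we get

$$\dot\xi=F\xi+b_0c+\rho,\qquad \rho=\begin{bmatrix}0\\-gR^\top z_W+\Sigma(J\dot\omega+\omega\times J\omega+B\omega)-E\omega\end{bmatrix}. \tag{7}$$

Both $F$ and $\rho$ are determined by the orientation and its derivatives.

To recover $\xi$ and $c$, define the row vector $\ell_0$ by $\ell_0\xi=\eta$, and set

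$$\ell_{j+1}=\dot\ell_j+\ell_jF,\qquad s_0=0,\qquad s_{j+1}=\dot s_j+\ell_j\rho .$$

The two recursions for $\ell_j$ and $b_k$ give $\ell_{j+1}b_k=\ell_jb_{k+1}+\frac{d}{dt}(\ell_jb_k)$. Starting from (6), induction on $j$ yields

$$\ell_jb_k=0\quad(j+k\le4),\qquad \ell_jb_k=\Delta\quad(j+k=5). \tag{8}$$

Let $L$ be the matrix with rows $\ell_0,\dots,\ell_5$. By (8), $L[b_0\cdots b_5]$ has determinant $\pm\Delta^6$, so $L$ is invertible where $\Delta\neq0$. Differentiating $\eta$ along (7) and using (8), we obtain

$$\eta^{(j)}=\ell_j\xi+s_j\quad(0\le j\le5),\qquad \eta^{(6)}=\ell_6\xi+s_6+\Delta c .$$

Therefore

$$\xi=L^{-1}\big(\eta^{(j)}-s_j\big)_{j=0}^{5},\qquad c=\frac{\eta^{(6)}-\ell_6\xi-s_6}{\Delta}. \tag{9}$$

Together with (3) and (4), this expresses all states and inputs through $(R,\eta)$ and their derivatives.

Conversely, take any smooth $R(t)$ and $\eta(t)$ with $\Delta\ne0$, and define $\xi$ and $c$ by (9). Differentiating $\ell_j\xi+s_j=\eta^{(j)}$ gives $\ell_j(\dot\xi-F\xi-b_0c-\rho)=0$ for $0\le j\le5$. Hence (7) holds, and defining $\tau$ by (4) yields a solution with the given output.

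To show that $\Delta$ is not the zero polynomial, take $\omega$ constant. Then $b_k=F^kb_0$, and $\Delta$ is the Kalman determinant of $(F,b_0)$.

First let $\tilde D=0$. Take $\omega=\omega_0$, a unit vector that is neither parallel nor perpendicular to $b$. A left eigenvector $(x_1^\top,x_2^\top)$ of $F$ with eigenvalue $\lambda$ satisfies

$$x_1^\top(\lambda I+\hat\omega_0)=0,\qquad x_1^\top=x_2^\top(\lambda I+\hat\omega_0).$$

Since $\hat\omega_0$ is diagonalizable, this forces $x_1=0$. Thus $x_2$ is a multiple of $\omega_0$ or of $e_1\pm ie_2$, where $e_1,e_2$ is an orthonormal basis of $\omega_0^\perp$. In each case $x_2^\top b\neq0$, so $(F,b_0)$ is controllable by the Hautus test.

For general $\tilde D$, take $\omega=\Omega\omega_0$. Conjugation by $\operatorname{diag}(\Omega I,I)$ fixes $b_0$ and turns $F(\Omega\omega_0,\tilde D)$ into $\Omega F(\omega_0,\tilde D/\Omega)$. Since controllability is an open condition, $\Delta\neq0$ for large $\Omega$.

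Finally, by (4), the variables $\dot\omega,\ddot\omega,\dots$ can replace $\tau,\dot\tau,\dots$ as coordinates on the space of points. The nonzero polynomial $\Delta$ therefore vanishes only on a closed set with empty interior. ∎

Equations (9) and (4) give exact feed-forward terms without integration. The output does not depend on $J$, $B$, or $E$, and for $A=0$ it does not depend on $\Sigma$ either.

The proof also identifies regular motions. Let the vehicle turn about the vertical at a constant rate $\Omega$, with $Rb$ tilted from the vertical by any fixed angle in $(0,\pi/2)$. Then $\Delta$ is a nonzero polynomial in $\Omega$, so the output is regular for all but finitely many rates. In contrast, $\Delta=0$ at constant orientation, because $F$ then has a three-dimensional kernel. In particular, the output is singular at hover.

For the classification we also need the case $h=0$, which is a routine variant of [1].

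**Proposition 1.** *If $h=0$, then (1)–(4) is flat with output $(p,\psi)$, for every $f$ and $k_p$.*

*Proof.* For fixed $v$, consider the map $(c,R)\mapsto(cz_B-f(c)RDR^\top v,\ \psi)$. It is analytic in $(c,R,v)$ on the connected set where $x_B$ is not vertical. Its Jacobian in $(c,R)$ is nonsingular at $v=0$, $R=I$, and hence on an open dense set. There, for $v\neq0$, equation (2) determines $(c,R)$ locally as a smooth function of freely chosen $(v,\dot v,\psi)$. Then (3) and (4) give $\omega$ and $\tau$. ∎

## V. Loss of Differential Flatness

In this section, we show that an offset combined with a more realistic drag model leaves no flat output at all.

**Theorem 2.** *Let $h\neq0$, and assume one of the following:*

*(a) $f(c)\to\infty$ as $c\to\infty$, with $d_x,d_y>0$ and $k_p\ge0$ arbitrary;*

*(b) $d_x=d_y$, and $f$ is nonconstant or $k_p>0$.*

*Then (1)–(4) has no parameterization. In particular, it has no flat output and no linearizing dynamic feedback near any point.*

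The proof occupies the rest of this section and does not use (4). Throughout, we assume that $h\ne0$ and that a parameterization exists.

### A. The Highest Derivative

We first eliminate the rotation about the thrust axis. Write $z=z_B$, $\Pi=I-zz^\top$, and

$$\alpha=\dot v+gz_W+k_p\|v\|v,\qquad w=\Pi\alpha,\qquad u=\Pi v+h\dot z .$$

Since $\dot z=R(\omega\times e_z)$, the lateral hub velocity $u$ is a function of the state. Equation (2) reads $c=z^\top\alpha$ and $w=-f(c)RDR^\top u$. Define

$$q(w,u)=(w+d_xu)^\top(w+d_yu).$$

The vector $w+d_xf(c)u$ is parallel to $y_B$, and $w+d_yf(c)u$ is parallel to $x_B$. Hence

$$q\big(w,f(c)u\big)=0. \tag{10}$$

Let $d_-$ and $d_+$ be the smaller and the larger of $d_x,d_y$. Completing the square shows that, for any two vectors,

$$q(w,u)=0\ \Longrightarrow\ d_-\|u\|\le\|w\|\le d_+\|u\|. \tag{11}$$

All quantities are now functions of $(t,Y_0,Y_1,\dots)$, and a dot denotes the total derivative. Every value of finitely many of these variables is realized by a curve, so the dynamics hold as identities. We work on an open box, which we shrink when needed. Since submersions are open maps, we have the following property.

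**(S)** *A real analytic function of the state that is not identically zero cannot vanish on an open subset of the box.*

A function has *order at most $j$* if it depends only on $t,Y_0,\dots,Y_j$. We write $\partial_j$ for the Jacobian in $Y_j$, and $\partial_j^a$ for the derivative in the direction $a\in\mathbb R^M$. If $G$ has order at most $j$, then $\dot G$ has order at most $j+1$, is affine in $Y_{j+1}$, and satisfies

$$\partial_{j+1}\dot G=\partial_jG. \tag{12}$$

In particular, $\dot G\equiv0$ implies that $G$ is constant.

Let $r$ be the largest index with $\partial_r(p,v,z)\not\equiv0$. It exists, and $r\ge1$, by the submersion property and (12). Since $\partial_rp=\partial_{r+1}v=0$, the position has order at most $r-1$. Thus $v$ is affine in $Y_r$, and $\partial_rv=\partial_{r-1}p$ has order at most $r-1$. Using (S), we shrink the box so that $\partial_r(v,z)$, $u$, and $\Pi v$ are nowhere zero.

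For a direction $a$, write $\delta v=\partial_r^av$ and $\delta z=\partial_r^az$. Replacing $Y_{r+1}$ by $Y_{r+1}+\lambda a$ leaves $v$ and $z$ unchanged. By (10) and (12), for small $\lambda$,

$$q\Big(w+\lambda\Pi\delta v,\ f(c+\lambda z^\top\delta v)\,(u+\lambda h\,\delta z)\Big)=0. \tag{13}$$

If $z^\top\delta v=0$, the coefficient of $\lambda^2$ gives

$$\|\delta v\|^2+(d_x+d_y)hf(c)\,\delta v^\top\delta z+d_xd_yh^2f(c)^2\|\delta z\|^2=0. \tag{14}$$

**Lemma 1.** *For $h\ne0$ and any $f$ and $k_p$, the row vector $z^\top\partial_rv$ does not vanish on any open subset of the box.*

*Proof.* Suppose that it does. We differentiate $z^\top\delta v=0$ with $\partial_r^a$. Since $v$ is affine in $Y_r$, this gives $\delta z^\top\delta v=0$. Then (14) forces $\delta v=\delta z=0$ for every $a$, which contradicts $\partial_r(v,z)\ne0$. ∎

This lemma already shows that the change of output in Section IV is unavoidable for the quadrotor.

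**Corollary 1.** *For $h\neq0$ and any $f$ and $k_p$, no flat output of (1)–(4) has the form $(p,y_4)$.*

*Proof.* In the resulting parameterization, replace $y_4$ by the second derivative of a new free function. The velocity has order one, so Lemma 1 forces $r=1$. Then $z$ is a function of $(p,v)$, which contradicts the submersion property. ∎

From now on we assume $r\ge3$, which is achieved by replacing $y$ with the third derivative of a new function. By Lemma 1, we may also assume that $z^\top\partial_rv$ is nowhere zero. At a given point, we call $a$ *normalized* if $z^\top\delta v=1$. The normalized directions span $\mathbb R^M$.

Both cases of Theorem 2 lead to the differential equation of the tractrix, which the next lemma integrates.

**Lemma 2.** *Let $\varepsilon\neq0$ and $j\ge1$. Let $\zeta\in\mathbb R^3$ and $z$ have order at most $j$, and let $e$ be a unit vector of order at most $j-1$ with $e\neq\pm z$ everywhere. Suppose that the columns of $\partial_j\zeta$ are parallel to $e$, and that $\varepsilon\,\partial_jz=-\Pi\,\partial_j\zeta$. Then*

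$$\zeta=\zeta_1+\varepsilon\sigma e,\qquad z=-Te+Sm,\qquad T=\tanh\sigma,\quad S=\operatorname{sech}\sigma,$$

*where $\sigma$ has order at most $j$, and $\zeta_1$ and the unit vector $m\perp e$ have order at most $j-1$. Moreover,*

$$\Pi\dot\zeta+\varepsilon\dot z=\Pi(\dot\zeta_1+\varepsilon\sigma\dot e)+\varepsilon(-T\dot e+S\dot m). \tag{15}$$

*Proof.* The formula for $z$ defines $\sigma$ and $m$ smoothly. It gives $\Pi e=S^2e+STm$ and

$$\partial_jz=-\Pi e\,\partial_j\sigma+S\,\partial_jm .$$

The columns of $\partial_jm$ are perpendicular to $e$ and $m$. The hypothesis therefore yields $\partial_jm=0$ and $\partial_j\zeta=\varepsilon e\,\partial_j\sigma$. Hence $\zeta_1=\zeta-\varepsilon\sigma e$ has order at most $j-1$. In $\Pi\dot\zeta+\varepsilon\dot z$, the terms with $\dot\sigma$ cancel, which leaves (15). ∎

We will use that $X=\exp\sigma$ is transcendental over the algebraic functions of $\sigma$, and that

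$$T=\frac{X^2-1}{X^2+1},\qquad S=\frac{2X}{X^2+1}. \tag{16}$$

### B. Drag That Tends to Infinity with the Thrust

We now prove case (a).

*Step 1: The drag law must grow linearly.* For a normalized direction, the left side of (13) is an explicit analytic function of $\lambda>-c$. It therefore vanishes on this whole interval. By (11),

$$d_-f(c+\lambda)\,\|u+\lambda h\,\delta z\|\le\|w+\lambda\Pi\delta v\| .$$

Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\delta z=0$. Hence $z$ has order at most $r-1$.

By (14), $z^\top\delta v=0$ now implies $\delta v=0$. Thus $\partial_rv=n\,z^\top\partial_rv$ for a vector $n$ with $z^\top n=1$. Like $z$ and $\partial_rv$, this vector has order at most $r-1$. Put $\beta=\Pi n=n-z$ and $Q=I-nz^\top$, so that $w-c\beta=Q\alpha$. With $\kappa=c+\lambda$, equation (13) becomes

$$q\big(Q\alpha+\kappa\beta,\ f(\kappa)u\big)=0\qquad\text{for all }\kappa>0. \tag{17}$$

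Since $u\neq0$ and $f\to\infty$, (11) shows that $\beta\neq0$, and that $f(\kappa)/\kappa$ lies between two positive constants for large $\kappa$. This already excludes $f(c)=\sqrt c$.

In the remaining case, let $\Lambda=\limsup_{\kappa\to\infty}f(\kappa)/\kappa\in(0,\infty)$. Dividing (17) by $\kappa^2$ and passing to the limit along a suitable sequence, we get

$$q(\beta,\Lambda u)=0. \tag{18}$$

*Step 2: The tractrix equation holds.* The vector $u$ is affine in $Y_r$, and $\beta$ does not depend on $Y_r$. The quadratic terms of (18) in $Y_r$ therefore give $\partial_ru=0$. By (12), this means

$$h\,\partial_{r-1}z=-\Pi\,\partial_{r-1}p. \tag{19}$$

Write $v=v_0+\nu n$ with $\nu=z^\top v$. Then $v_0=Qv$ has order at most $r-1$. If $v_0$ vanished on an open set, then $\Pi v=\nu\beta$ there, and (18) would give $q(\Pi v,\Lambda(z^\top v)u)=0$. This function of the state is nonzero when $0\ne v\perp z$, which contradicts (S). So we may assume $v_0\neq0$. We have

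$$Q\alpha=Q(\dot v_0+\nu\dot n+gz_W)+k_p\|v\|v_0 .$$

Along the line $Y_r+\lambda a$, with $a$ normalized, this expression takes the form

$$P_0+\lambda P_1+\lambda^2\,Q\,\partial_{r-1}^an+k_p\|v+\lambda n\|\,v_0 \tag{20}$$

with constant vectors $P_0$ and $P_1$.

Because $Q(v+\lambda n)=v_0\ne0$, the function (20) is analytic for all real $\lambda$. For small $\lambda$, it satisfies (17) with $\kappa=1$ and with constant $u$ and $\beta$. It therefore does so for all $\lambda$, and by (11) it is bounded. Letting $\lambda\to\pm\infty$, we obtain

$$Q\,\partial_{r-1}^an=0,\qquad P_1\pm k_p\|n\|v_0=0 .$$

Thus $k_p=0$, and $Q\alpha$ does not depend on $Y_r$. Moreover, the columns of $\partial_{r-1}n$ are parallel to $n$, so $e=n/\|n\|$ has order at most $r-2$.

The columns of $\partial_{r-1}p=\partial_rv$ are parallel to $e$, and $e\ne\pm z$ because $\beta\neq0$. By (19), Lemma 2 applies with $\zeta=p$, $j=r-1$, and $\varepsilon=h$. It gives $p=p_1+h\sigma e$ with $\partial_{r-1}\sigma\neq0$, and

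$$u=\Pi(\dot p_1+h\sigma\dot e)+h(-T\dot e+S\dot m). \tag{21}$$

Since $\beta=\Pi e/(z^\top e)$, equation (18) becomes

$$q\big(\Pi e,\ \Lambda(z^\top e)u\big)=0. \tag{22}$$

If $e$ were constant on an open set, the left side of (22) would be an analytic function of the state that equals $1$ when $z\perp e$. This contradicts (S), so we may assume $\dot e\neq0$.

*Step 3: The tractrix is incompatible with the dynamics.* Let $\Pi_e=I-ee^\top$. Since $\Pi_eQ=\Pi_e$, the vector

$$\Pi_e\alpha=\Pi_e(\ddot p_1+h\sigma\ddot e+gz_W)+2h\dot\sigma\dot e$$

does not depend on $Y_r$. By (12), for every $a$,

$$\Pi_e\partial_{r-2}^ap_1+h\sigma\,\partial_{r-2}^ae+2h\,\dot e\,\partial_{r-1}^a\sigma=0. \tag{23}$$

Fix a point and a direction with $\partial_{r-1}^a\sigma\neq0$, and move along the line $Y_{r-1}+\lambda a$. On this line, $p_1$, $e$, $m$ and their partial derivatives are constant. The vectors $\dot p_1$, $\dot e$, $\dot m$ are affine in $\lambda$, with $\dot e(\lambda)=\dot e(0)+\lambda\,\partial^a_{r-2}e$. Multiplying (23) by $\dot e(0)^\top/h$ gives

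$$C_1+C_2\sigma+2(C_3+C_2\lambda)\frac{d\sigma}{d\lambda}=0$$

with constants $C_1$, $C_2$, and $C_3=\|\dot e(0)\|^2>0$.

If $C_2=0$, then $\sigma$ is affine and nonconstant in $\lambda$. Otherwise, $(C_1+C_2\sigma)^2(C_3+C_2\lambda)$ is constant, and it is nonzero because $d\sigma/d\lambda\neq0$ at $\lambda=0$. In both cases, $\lambda$ is a rational function of $\sigma$.

We now insert (21), $z=-Te+Sm$, and $z^\top e=-T$ into (22). The result is a polynomial identity in $T$ and $S$ whose coefficients are rational in $\sigma$. By transcendence, it remains true when $X$ in (16) is an independent variable. Setting $X=1$ gives $T=0$, $S=1$, and $\Pi e=e$. Then (22) reads $q(e,0)=0$, whereas $q(e,0)=1$. This proves case (a).

### C. Equal Lateral Drag Coefficients

We now prove case (b), with $d_x=d_y=d$. By case (a), we may assume that $f$ does not tend to infinity.

*Step 1: The tractrix equation holds.* For a normalized direction, (13) reads

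$$w+\lambda\Pi\delta v=-d\,f(c+\lambda)\,(u+\lambda h\,\delta z). \tag{24}$$

Multiplying by $u^\top$ and using analyticity, we see that $f$ is a ratio of two affine functions. Since $f$ is positive and does not tend to infinity, it has the form

$$f(c)=f_0+\frac{f_1}{c+c_0},\qquad f_0\ge0,\quad c_0\ge0,$$

where $f_1=0$ is allowed. Thus (24) is an identity of rational functions of $\lambda$. Put $\varepsilon=dhf_0$. The leading terms at infinity give

$$\varepsilon\,\partial_rz=-\Pi\,\partial_rv. \tag{25}$$

If $f_1\neq0$, the pole in (24) must cancel. Hence, for normalized directions,

$$u=(c+c_0)\,h\,\delta z,\qquad\text{and so}\qquad\delta z\ne0. \tag{26}$$

We claim that $\varepsilon\ne0$. Otherwise $f_0=0$, and so $f_1\neq0$. By (25), $z$ would then span the image of $\partial_rv$ and would have order at most $r-1$. This contradicts (26).

Let $\delta'$ denote the derivative $\partial_r^{a'}$ in a second direction. Differentiating (25), and using that $v$ is affine in $Y_r$, we get

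$$\varepsilon\,\Pi\,\delta'\delta z=(z^\top\delta v)\,\delta'z .$$

The left side is symmetric in $a$ and $a'$. With (25), this gives $(z^\top\delta v)\,\delta'v=(z^\top\delta'v)\,\delta v$. Thus $\partial_rv$ has rank one, and its image is spanned by a unit vector $e$ of order at most $r-1$.

With $\varphi=df_0+k_p\|v\|$, the equation $w=-df(c)u$ now takes the form

$$\Pi(\dot v+gz_W+\varphi v)+\varepsilon\dot z=\mu\,\Pi e \tag{27}$$

for a scalar $\mu$. Indeed, the left side equals $-df_1u/(c+c_0)$. It vanishes if $f_1=0$, and otherwise it is parallel to $\Pi e$ by (25) and (26).

*Step 2: The case $z=\pm e$ on the whole box.* Here $z$ has order at most $r-1$, so (26) forces $f_1=0$. By assumption (b), we then have $k_p>0$. Write $v=v_0+\nu z$, where $v_0=\Pi v\ne0$ has order at most $r-1$. Equation (27) becomes

$$\Pi(\dot v_0+gz_W)+(\nu+\varepsilon)\dot z+(df_0+k_p\|v\|)\,v_0=0 .$$

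Along $Y_r+\lambda a$ with $a$ normalized, every term except $k_p\|v\|v_0$ is a polynomial in $\lambda$. But the speed along this line is $\sqrt{(\nu+\lambda)^2+\|v_0\|^2}$, which is not a polynomial. This is a contradiction.

*Step 3: The case $z\neq\pm e$ somewhere.* After shrinking the box, Lemma 2 applies with $\zeta=v$ and $j=r$. It gives $v=v_1+\varepsilon\sigma e$, so $\sigma$ is affine in $Y_r$ with $\partial_r\sigma\neq0$. The vector $m_\perp=e\times m$ is perpendicular to $z$ and to $\Pi e$. Multiplying (27) by $m_\perp^\top$ and using (15), we get

$$m_\perp^\top(\dot v_1+\varepsilon\sigma\dot e+gz_W+\varphi v_1)-\varepsilon T\,m_\perp^\top\dot e+\varepsilon S\,m_\perp^\top\dot m=0 .$$

Through any point, choose a line in $Y_r$ on which $\sigma$ is not constant. Along it, $m_\perp$ and $v_1$ are constant, the vectors $\dot v_1,\dot e,\dot m$ are affine in $\sigma$, and $\varphi$ is algebraic in $\sigma$. By (16), the functions $1,T,S$ are linearly independent over the algebraic functions of $\sigma$. Hence $m_\perp^\top\dot e=m_\perp^\top\dot m=0$ at every point.

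Since $e,m,m_\perp$ are orthonormal, it follows that $\dot m_\perp=0$. Thus $z$ stays perpendicular to a constant unit vector, which contradicts (S). This completes the proof of Theorem 2. ∎

## VI. Comparison of Drag Models

In this section, we combine the preceding results and apply them to the drag laws used in the literature.

**Theorem 3.** *Consider (1)–(4). Assume either that $d_x=d_y$, or that $k_p=0$ and $f(c)=c^\gamma$ with $\gamma\ge0$. Then the model is flat, in the generic sense of Section II, if and only if*

$$h=0\qquad\text{or}\qquad\big(f\text{ is constant and }k_p=0\big).$$

*Otherwise, it has no flat output and no linearizing dynamic feedback near any point.*

*Proof.* Proposition 1 and Theorem 1 give the two flat cases. Under the stated assumptions, Theorem 2 covers all others. ∎

| Drag model | $h=0$ | $h\neq0$ |
|---|---|---|
| $f\equiv1$ as in [1], $k_p=0$ | flat in $(p,\psi)$ | flat in $(R,\eta)$, never in $(p,y_4)$ |
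| $f(c)=\sqrt c$ as in [6], any $k_p$ | flat in $(p,\psi)$ | nowhere flat |
| $f(c)=c$ as in [7], [8], any $k_p$ | flat in $(p,\psi)$ | nowhere flat |
| any $f$, $k_p>0$, $d_x=d_y$ | flat in $(p,\psi)$ | nowhere flat |

Among these models, only the constant linear law of [1] stays flat when the rotor plane leaves the center of mass. The negative entries hold for arbitrarily small $h\ne0$. They concern exact formulas and do not limit the usefulness of approximate feed-forward terms.

## VII. Conclusion

We showed that a rigid body with one thrust and three torques is flat on an open dense set under any constant linear force coupling and drag. This gives a flat output with free heading for the three-dimensional model with small body forces. For a quadrotor whose rotor plane is offset from its center of mass, we showed that rotor drag tending to infinity with the thrust excludes flat outputs of every order. For equal lateral drag coefficients, we determined exactly when the model (1)–(4) is flat.

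Two questions remain open. We do not know whether the models of Theorem 1 have, in general, another flat output that is regular at hover. Also, for $h\neq0$ and $d_x\neq d_y$, we have not classified the laws $f$ that do not tend to infinity, apart from constant $f$ with $k_p=0$.
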